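\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb E}

\title{Optimal Convergence Rates for the Survival of the Fittest Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Survival of the Fittest Algorithm (SoFA) is an evolutionary method for maximising a continuous functional on a cube in a Hilbert space. Morozov, Kuzenkov and Sandhu proved that it converges in probability when the maximiser is unique, but gave no rate. Here we find necessary and sufficient conditions on the mutation schedule for convergence, determine the speed of the method, and accelerate it to the best order possible. On a cube with edges of order $n^{-s-1/2}$, the closest of the first $k$ points of SoFA is at distance of order $(\log k)^{-s}$ from the maximiser. This distance is asymptotically equal to that achieved by uniform sampling. We then add a mutation which changes one coordinate at a time and uses no information about the functional. The method still converges for every positive continuous functional, and it approaches a non-degenerate maximum at a polynomial rate. With stronger selection, the distance to a stationary non-degenerate maximum is $O(k^{-s})$ in probability, with no logarithmic factor. We prove that no algorithm based on function values, randomised or not, can guarantee a better order. We also obtain matching upper and lower bounds on the function error when infinitely many constraints are active.
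\end{abstract}

\section{Introduction}

In optimal control and in evolutionary modelling, the unknown is often a function, and the objective may have several local maxima and no accessible derivative. Morozov, Kuzenkov and Sandhu \cite{MKS}, building on \cite{KG}, proposed the Survival of the Fittest Algorithm (SoFA) for such problems. It chooses a parent among all earlier trial points, favouring those of high fitness, and mutates it in a subspace of growing dimension. Their main result \cite[Theorem 2]{MKS} states that the trial points converge in probability to the maximiser of any positive continuous functional on a Hilbert cube, provided that this maximiser is unique. A later variant of the method is studied in \cite{KP}. The theorem leaves open how fast SoFA converges, how far it can be accelerated by shrinking the mutations, and how it compares with the best possible method.

Other approaches to optimisation in Hilbert spaces give guarantees of different kinds. Houska and Chachuat \cite{HC} bound the run time of a complete search under regularity conditions on the functional and the feasible set. Consensus-based optimisation has been analysed in the mean-field limit \cite{HK}. With finitely many particles and suitably prepared initial data, it has been shown to reach nearly optimal values over a finite-dimensional active subspace \cite{HHK}. For convex problems, the random gradient-free method of \cite{PCCS} has function error $O(k^{-1/2})$. We know of no earlier rate for SoFA. Nor do we know of an evolutionary algorithm in infinite dimensions which has been proved both to converge for all continuous objectives and to attain the optimal rate at a non-degenerate maximum.

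In this paper we answer the three questions above. Theorem \ref{T1} characterises the convergent Gaussian and Cauchy mutation schedules and removes the uniqueness assumption. Theorem \ref{T2} finds the speed of the basic algorithm, and shows that no convergent schedule of either kind gives the trial points a polynomial rate. Our main results are Theorems \ref{T3} and \ref{T4}, which show that a version of SoFA with point mutations has the optimal rate among all algorithms. For a cube with edges $c_n\asymp n^{-s-1/2}$ and a unique, stationary, non-degenerate maximum, the distances to the maximiser after $k$ evaluations are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
basic SoFA, current point & $\asymp(\log k)^{-s/(2s+1)}$\\
basic SoFA or uniform sampling, closest point & $\asymp(\log k)^{-s}$\\
point mutations, selection rule of \cite{MKS} & $O\big((k^{-1}\log k)^{s/(2s+1)}\big)$\\
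point mutations, stronger selection & $O(k^{-s})$\\
any algorithm, on some quadratic functional & $\ge ck^{-s}$\\
\hline
\end{tabular}
\end{center}

Several ingredients are known. Lemma \ref{L2} uses the classical convergence argument for random search \cite{SW,NZ}, and Theorem \ref{T1} is analogous to Hajek's criterion for simulated annealing \cite{Hajek}. Summing the gains of single-coordinate moves is standard for random coordinate descent \cite{Nesterov}. Steps drawn blindly from many scales appear in \cite{Tikhomirov,DRWW}. Our lower bound adapts the Gaussian average-case technique of Heinrich \cite{Heinrich}; see also \cite{Kunsch}. The main new ingredient is a joint law for the coordinate and the scale of a mutation which loses only a constant factor (Lemma \ref{L3}). By contrast, blind search with a fixed step law in one dimension must lose a logarithmic factor \cite{DRWW}.

Section 2 defines the algorithms and the measures of error. Section 3 treats convergence (3.1), the speed of basic SoFA (3.2), the accelerated method (3.3) and its optimality (3.4). Sections 4 and 5 discuss and summarise the results, and Appendix A contains two auxiliary estimates.

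\section{Methodology}

\subsection{The SoFA framework}

Let $c_n>0$ and $R^2=\sum_n c_n^2<\infty$. The cube
\[
\Pi=\{x=(x_1,x_2,\dots)\in l_2:\ |x_n|\le c_n/2\text{ for all }n\}
\]
is compact and convex, with diameter $R$. Let $\Pi_k$ consist of its points with $x_n=0$ for $n>k$, and put
\[
t(k)=\Big(\sum_{n>k}c_n^2\Big)^{1/2}.
\]
We write $\mu$ for the product of the uniform distributions on the edges, $\mu_k$ for its projection on $\Pi_k$, and $B(y,\epsilon)=\{x\in\Pi:\|x-y\|\le\epsilon\}$. The fitness $J:\Pi\to(0,\infty)$ is always continuous. Its maximum is $J^*$ and its set of maximisers is $Z^*$. The unindexed letters $c,C$ denote positive constants which may change from line to line. They may depend on the cube, the algorithm and $J$.

All versions of SoFA considered here have the following form.
\begin{enumerate}
\item Draw $z_1$ from $\mu_1$.
\item Given the history $\mathcal F_k$ up to the creation of $z_k$, choose the reference point $\bar z_k$ among $z_1,\dots,z_k$ with probabilities proportional to $J(z_i)^{\gamma_k}$.
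\item Draw $z_{k+1}\in\Pi_{k+1}$ from a mutation law $Q_{k+1}(\bar z_k,\cdot)$, and return to step 2.
\end{enumerate}
All schedules are deterministic, and we assume throughout that $\gamma_k>0$ and $\gamma_k/\log k\to\infty$. The selection rule of \cite{MKS} is $\gamma_k=k$. That paper uses mutations of two kinds:
\begin{align*}
\text{Gaussian:}\quad &Q_k(x,dy)\propto \exp(-\beta_k\|y-x\|^2/2)\,\mu_k(dy),&&\beta_k\ge0,\\
\text{Cauchy:}\quad &Q_k(x,dy)\propto \prod_{n\le k}\big(\sigma_k^2+(y_n-x_n)^2\big)^{-1}\mu_k(dy),&&\sigma_k>0.
\end{align*}
\emph{Basic SoFA}, to which the theorem of \cite{MKS} applies, has $\gamma_k=k$ and Gaussian mutations with $\beta_k=R^{-2}\log k$. The Cauchy version is the one used in the simulations of \cite{MKS}.

\subsection{SoFA with point mutations}

We modify step 3. With probability $q_k=1/(2+\log k)$, the point $z_{k+1}$ is produced by the mutation of basic SoFA. Otherwise it is obtained from $\bar z_k$ by the following \emph{point mutation}, in which all choices are independent.
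\begin{enumerate}
\item Choose the coordinate $n=\lceil kU^2\rceil$, where $U$ is uniform on $(0,1)$.
\item Choose the scale $j\in\{0,1,2,\dots\}$ with probability $1/((j+1)(j+2))$.
\item Add $\pm2^{-j}c_n$ to coordinate $n$, with equally likely signs. If the result leaves $[-c_n/2,c_n/2]$, replace it by the nearest endpoint.
\end{enumerate}
Each iteration still costs one evaluation of $J$, and the values of $J$ enter only through selection.

\begin{definition}[Errors]
As in \cite{MKS}, the function error is $\Err(x)=J^*-J(x)$. The record error is $\Delta_k=\min_{i\le k}\Err(z_i)$. The algorithm \emph{converges} for $J$ if $\dist(z_k,Z^*)\to0$ in probability. We write $X_k=O_P(a_k)$ if for each $\delta>0$ there is $C$ such that $P(X_k>Ca_k)\le\delta$ for all large $k$.
\end{definition}

\begin{definition}[Non-degenerate maximum]
A maximiser $z^*=(x_1^*,x_2^*,\dots)$ is \emph{non-degenerate} if $J$ is smooth and strongly concave near it. That is, there are $r_0>0$, $0<\lambda\le L$ and an $L$-Lipschitz map $g:B(z^*,r_0)\to l_2$ (the gradient) such that
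\begin{equation}\label{reg}
\frac\lambda2\|y-x\|^2\le J(x)+\langle g(x),y-x\rangle-J(y)\le\frac L2\|y-x\|^2
\qquad\text{for }x,y\in B(z^*,r_0).
\end{equation}
We put $g^*=g(z^*)$ and $b(k)=\sum_{n>k}c_n|g_n^*|$. The maximiser is \emph{stationary} if $g^*=0$.
\end{definition}

\begin{remark}
The condition holds if $J$ extends to a $C^2$ functional near $z^*$ whose Hessian at $z^*$ is at most $-2\lambda I$. It places no restriction on $J$ away from $z^*$. The right inequality in \eqref{reg}, applied to small moves from $z^*$, shows that $\langle g^*,x-z^*\rangle\le0$ on $\Pi$. In particular, $x_n^*$ is an endpoint of its edge whenever $g_n^*\ne0$. The left inequality then gives
\begin{equation}\label{growth}
\Err(x)\ge\frac\lambda2\|x-z^*\|^2\qquad\text{on }B(z^*,r_0).
\end{equation}
\end{remark}

\section{Results}

\subsection{Necessary and sufficient conditions for convergence}

We begin with some estimates for balls. Given $\epsilon>0$, take $d\ge1$ with $t(d)\le\epsilon/2$ and put $h=\epsilon/(2\sqrt d)$. For every $y\in\Pi$,
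\begin{equation}\label{cyl}
B(y,\epsilon)\supset\{x\in\Pi:|x_n-y_n|\le h\text{ for }n\le d\}.
\end{equation}
Hence
\begin{equation}\label{pi}
\pi(\epsilon):=\inf_{y\in\Pi}\mu(B(y,\epsilon))\ge\prod_{n\le d}\min(1,h/c_n)>0.
\end{equation}
Projection on $\Pi_k$ moves each point by at most $t(k)$, so
\begin{equation}\label{proj}
\mu\big(B(y,\epsilon-t(k))\big)\le\mu_k(B(y,\epsilon))\le\mu\big(B(y,\epsilon+t(k))\big).
\end{equation}
For $x\in\Pi_k$, projection does not increase the distance to $x$, so $\mu_k(B(x,u))\ge\pi(u)$. The normalising constant of the Gaussian mutation therefore lies between $\pi(u)e^{-\beta_ku^2/2}$ and $1$. Its density $f_k$ with respect to $\mu_k$ satisfies, for every $u>0$,
\begin{equation}\label{dens}
e^{-\beta_k\|y-x\|^2/2}\le f_k(x,y)\le\pi(u)^{-1}e^{\beta_k(u^2-\|y-x\|^2)/2}.
\end{equation}

\begin{lemma}\label{L1}
Put $\rho_k=3J^*\gamma_k^{-1}\log k$. Then $P(\Err(\bar z_k)>\Delta_k+\rho_k\mid\mathcal F_k)\le k^{-2}$. Consequently, almost surely $\Err(\bar z_k)\le\Delta_k+\rho_k$ for all large $k$.
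\end{lemma}

\begin{proof}
Let $M=\max_{i\le k}J(z_i)$. A point with $J(z_i)<M-\rho_k$ is selected with probability at most $(J(z_i)/M)^{\gamma_k}\le e^{-\gamma_k\rho_k/J^*}=k^{-3}$. Sum over $i$ and apply the Borel--Cantelli lemma.
\end{proof}

\begin{lemma}\label{L2}
Suppose that for all $y\in\Pi$ and $\epsilon>0$, with $x$ ranging over $\Pi_{k-1}$,
\[
\text{\rm(i)}\ \ \sum_k\inf_xQ_k(x,B(y,\epsilon))=\infty,
\qquad
\text{\rm(ii)}\ \ \inf_xQ_k(x,B(x,\epsilon))\to1.
\]
Then the algorithm converges for every $J$. Moreover, $\Delta_k\to0$ and $\dist(\bar z_k,Z^*)\to0$ almost surely.
\end{lemma}

\begin{proof}
A ball $B$ is never visited with probability at most $\prod_k(1-\inf_xQ_k(x,B))=0$. Taking balls which shrink to a maximiser gives $\Delta_k\to0$. Since $\rho_k\to0$, Lemma \ref{L1} gives $\Err(\bar z_k)\to0$. By compactness, $\dist(\bar z_k,Z^*)\to0$. Finally, $\|z_{k+1}-\bar z_k\|\to0$ in probability by (ii).
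\end{proof}

\begin{theorem}\label{T1}
SoFA converges for every $J$ with a unique maximiser if and only if
\begin{align*}
&\beta_k\to\infty\ \text{ and }\ \sum_ke^{-\beta_kr^2/2}=\infty\ \text{ for all }0<r<R&&\text{(Gaussian mutations)},\\
&\sigma_k\to0\ \text{ and }\ \sum_k\sigma_k^{d}=\infty\ \text{ for all }d\in\mathbb N&&\text{(Cauchy mutations)}.
\end{align*}
Under these conditions, all conclusions of Lemma \ref{L2} hold for every $J$, whatever its set of maximisers.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} By moving its centre slightly towards the origin, we see that every ball contains a ball $B(y,\epsilon)$ with $r:=R/2+\|y\|+\epsilon<R$. All points of the latter are within distance $r$ of every $x\in\Pi$. For Gaussian mutations, \eqref{proj} and \eqref{dens} give $Q_k(x,B(y,\epsilon))\ge\pi(\epsilon/2)e^{-\beta_kr^2/2}$ for large $k$. This proves (i). Condition (ii) follows from \eqref{dens} with $u=\epsilon/2$.

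A Cauchy mutation has independent coordinates. If $n\le k$ and $\sigma_k\le c_n/2$, the integral of $(\sigma_k^2+(y_n-x_n)^2)^{-1}$ over the $n$th edge lies between $\pi/(4\sigma_k)$ and $\pi/\sigma_k$. Thus
\begin{equation}\label{cauchy}
\frac{\sigma_k}{4c_n^2}\le\text{density of }y_n\le\frac2{\sigma_k},
\qquad P(|y_n-x_n|\ge h)\le\frac{3\sigma_k}h .
\end{equation}
With \eqref{cyl}, this gives $Q_k(x,B(y,\epsilon))\ge c\sigma_k^d$ and $Q_k(x,B(x,\epsilon))\ge1-3d\sigma_k/h$ for large $k$. These bounds prove (i) and (ii).

\emph{Necessity.} If $\beta_k\not\to\infty$, or $\sigma_k\not\to0$, then the first coordinate of $z_k$ has a uniformly bounded density along a subsequence. It cannot converge in probability to a constant.

Suppose next that one of the series converges. Let $a=(c_n/2)_{n\ge1}$, $A=B(a,\epsilon)$ and $A'=B(-a,\epsilon)$, where $\epsilon<R/4$. The functional
\[
J(x)=1+(1-\|x-a\|/\epsilon)_++2(1-\|x+a\|/\epsilon)_+
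\]
has the unique maximiser $-a$. Put $p_k=\sup_{x\in A\cap\Pi_{k-1}}Q_k(x,A')$.

In the Gaussian case, choose $\epsilon$ with $(R-2\epsilon)^2-\epsilon^2\ge r^2$. Then $p_k\le\pi(\epsilon)^{-1}e^{-\beta_kr^2/2}$ by \eqref{dens}. In the Cauchy case, choose $\epsilon<\min_{n\le d}c_n/4$. A move from $A$ to $A'$ changes each coordinate $n\le d$ by at least $c_n/2$, so $p_k\le C\sigma_k^d$ for large $k$ by \eqref{cauchy}. In both cases we can fix $K$ such that
\[
t(K)<\epsilon/2,\qquad \sum_{k\ge K}\big(k(2/3)^{\gamma_k}+p_{k+1}\big)<1.
\]
The mutation densities are positive, and $\mu_k(A')\le1/2$ by symmetry. Hence, with positive probability, $z_1,\dots,z_{K-1}\notin A'$ and $z_K\in B(a,\epsilon/2)$. Condition on this event. Until $A'$ is visited, all trial points outside $A$ have fitness $1$, whereas $J(z_K)\ge3/2$. The first visit to $A'$ thus occurs at time $k+1$ with probability at most $k(2/3)^{\gamma_k}+p_{k+1}$. So with positive probability $A'$ is never visited.
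\end{proof}

\begin{remark}
The schedule $\beta_k=\alpha R^{-2}\log k$ converges for all $J$ exactly when $0<\alpha\le2$; the case $\alpha=1$ is that of \cite{MKS}. On a box of finite dimension $D$, the same proof gives the Cauchy criterion $\sigma_k\to0$, $\sum_k\sigma_k^D=\infty$. The schedule $\sigma_k^2=k^{-(a+bk)}$, $a,b>0$, used in the simulations of \cite{MKS} fails this criterion for every $D$. It can therefore be trapped at a local maximum for ever.
\end{remark}

\subsection{The speed of basic SoFA}

\begin{theorem}\label{T2}
Let $c_n\asymp n^{-s-1/2}$ with $s>0$, and let $J$ have a unique maximiser $z^*$. Define $r_k$ by $\mu(B(z^*,r_k))=1/k$, and put $u_k=(\log k)^{-s/(2s+1)}$.
\begin{enumerate}
\item[(a)] We have $r_k\asymp(\log k)^{-s}$, and basic SoFA satisfies
\[
r_k^{-1}\min_{i\le k}\|z_i-z^*\|\to1\quad\text{almost surely}.
\]
The same limit holds for independent points with law $\mu$.
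\item[(b)] Basic SoFA satisfies $P(\|z_k-z^*\|\ge cu_k)\to1$. If $\Err(x)\asymp\|x-z^*\|^q$ near $z^*$ for some $q>0$, then also $P(\|z_k-z^*\|\le Cu_k)\to1$.
\item[(c)] For every Gaussian or Cauchy schedule satisfying the conditions of Theorem \ref{T1}, and every $\delta>0$, we have $\limsup_kP(\|z_k-z^*\|\ge k^{-\delta})=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{A1}, the function $\phi(\epsilon)=-\log\mu(B(z^*,\epsilon))$ is convex and of order $\epsilon^{-1/s}$ near zero. It is non-increasing and vanishes at $R$. It therefore has a convex decreasing inverse $\psi$ on $(0,\infty)$, with $\psi(w)\asymp w^{-s}$ for large $w$, and $r_k=\psi(\log k)$. By convexity, the slope of $\psi$ on $[w/2,\infty)$ is at most $4\psi(w/4)/w$ in absolute value. Hence
\begin{equation}\label{psi}
|\psi((1\pm\delta)w)/\psi(w)-1|\le C\delta\qquad(0<\delta\le1/2,\ w\text{ large}).
\end{equation}
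Fix such a $\delta$ and put $\epsilon=R\sqrt\delta$. Note that $t(k)\asymp k^{-s}=o(r_k)$.

By \eqref{dens}, $f_k\le\pi(\epsilon)^{-1}k^{\delta/2}$. With \eqref{proj}, this gives
\[
P\big(\|z_k-z^*\|\le\psi((1+\delta)\log k)-t(k)\big)\le\pi(\epsilon)^{-1}k^{-1-\delta/2}.
\]
These probabilities are summable. By \eqref{psi}, almost surely $\|z_k-z^*\|\ge(1-C\delta)r_k$ for all large $k$. Almost surely no $z_i$ equals $z^*$, and $r_k$ decreases to zero. The same bound therefore holds eventually for $\min_{i\le k}\|z_i-z^*\|$.

For the opposite bound, let $B_k=B\big(z^*,\psi((1-\delta)\log k)+t(\lfloor k/2\rfloor)\big)$. This ball lies in $B(z^*,\epsilon/2)$ for large $k$. If $k/2<i\le k$ and $\bar z_{i-1}\in B(z^*,\epsilon/2)$, then \eqref{proj} and \eqref{dens} give $Q_i(\bar z_{i-1},B_k)\ge k^{-\delta/2}k^{-1+\delta}$. The probability that all these reference points lie in $B(z^*,\epsilon/2)$ and all their offspring miss $B_k$ is at most $\exp(-k^{\delta/2}/2)$, which is summable. Since $\bar z_k\to z^*$ almost surely, eventually $\min_{i\le k}\|z_i-z^*\|\le(1+C\delta)r_k$. Now let $\delta\to0$. For independent points the same argument applies, with density $1$ and no projection.

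(b) Suppose only that $\beta_k\le C\log k$. Since $u_k^2\log k=u_k^{-1/s}$, Lemma \ref{A1} and \eqref{dens} give
\begin{equation}\label{dens2}
f_k(x,y)\le\exp\big(Cu_k^{-1/s}-\beta_k\|y-x\|^2/2\big).
\end{equation}
For fixed $a>0$ and large $k$, we also have $\mu_k(B(z^*,au_k))\le\exp(-c(2au_k)^{-1/s})$. Thus $Q_k(x,B(z^*,au_k))\to0$ uniformly in $x$ if $a$ is small. This is the lower bound.

For basic SoFA, \eqref{dens2} also shows that $P(\|z_k-\bar z_{k-1}\|>Au_k)\to0$ if $A$ is large. Under the growth assumption, part (a) and Lemma \ref{L1} give $\Err(\bar z_k)=O(r_k^q)$ almost surely. Hence $\|\bar z_k-z^*\|=O(r_k)=o(u_k)$, and the upper bound follows.

(c) In the Gaussian case, divergence of the series for $r=R/2$ forces $\beta_k\le16R^{-2}\log k$ infinitely often. The lower bound in (b) applies along these indices. In the Cauchy case, divergence for some $d>2/\delta$ forces $\sigma_k\ge k^{-\delta/2}$ infinitely often. For large such $k$, \eqref{cauchy} applied to the first coordinate gives $P(\|z_k-z^*\|\le k^{-\delta})\le4k^{-\delta/2}$.
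\end{proof}

\subsection{The speed of SoFA with point mutations}

From now on the coordinates are numbered so that $c_1\ge c_2\ge\cdots$. Let $\tau$ be any non-increasing sequence such that, for some $\kappa\in(0,1)$,
\begin{equation}\label{tau}
\tau(k)\ge t(k),\qquad\tau(2k)\ge\kappa\,\tau(k)\qquad(k\ge1).
\end{equation}
For example, if $c_n=O(n^{-s-1/2})$, we may take $\tau(k)=Ck^{-s}$. We describe the effect of active constraints by an exponent $p\in[1,2]$ such that
\begin{equation}\label{p}
b(k)\le C\tau(k)^p\qquad(k\ge1).
\end{equation}
By the Cauchy--Schwarz inequality, $p=1$ is always allowed. We may take $p=2$ if the maximiser is stationary, or if only finitely many of its coordinates are endpoints. The mutations do not depend on $\tau$ or $p$.

\begin{theorem}\label{T3}
Consider SoFA with point mutations.
\begin{enumerate}
\item[(a)] All conclusions of Lemma \ref{L2} hold for every positive continuous $J$.
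\end{enumerate}
Suppose further that every global maximiser is non-degenerate and satisfies \eqref{p}.
\begin{enumerate}
\item[(b)] If $\gamma_k\ge c\,\tau(k)^{-p}k\log k$, which always holds for $\gamma_k=2^k$, then
\[
\Err(z_k)=O_P\big(\tau(k)^p\big),\qquad\dist(z_k,Z^*)=O_P\big(\tau(k)^{p/2}\big).
\]
\item[(c)] If $\gamma_k=k$ and $\tau(k)=Ck^{-s}$ with $s>0$, then both $\Err(z_k)$ and $\dist(z_k,Z^*)^2$ are
\[
O_P\big((k^{-1}\log k)^{ps/(ps+1)}\big).
\]
\end{enumerate}
\end{theorem}

We shall use two consequences of \eqref{tau}. With $\nu=\log_2(1/\kappa)$,
\begin{equation}\label{doub}
\tau(n)\le\kappa^{-1}(m/n)^\nu\tau(m)\quad(n\le m),\qquad c_n\le C\tau(n)/\sqrt n .
\end{equation}
The first follows by iterating \eqref{tau}. It shows that $\tau$ decays at most polynomially, which justifies the claim about $\gamma_k=2^k$. The second follows from the first and the inequality $nc_n^2/2\le t(\lfloor n/2\rfloor)^2$.

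The next lemma is the main step. It bounds the gain from one mutation at all resolutions $m\le k$ simultaneously.

\begin{lemma}\label{L3}
Let $z^*$ be a non-degenerate maximiser satisfying \eqref{p}. There are $a_0,C_0>0$ such that, for all integers $1\le m\le k$, all $\rho\ge0$ and all $x\in B(z^*,r_0)$, the point mutation $Y$ of $x$ at step $k$ satisfies
\[
\E\big(J(Y)-J(x)-\rho\big)_+\ge\frac{a_0}{\sqrt{mk}}\Big(\Err(x)-C_0\big(\tau(m)^p+m\rho\big)\Big)_+ .
\]
\end{lemma}

\begin{proof}
Put $v=z^*-x$, $g=g(x)$, $\eta=\lambda/(4L)$ and $h=\tau(m)/\sqrt m$. Divide the indices $n$ with $g_nv_n>0$ into three classes:
\begin{itemize}
\item $S_1$ contains those with $n\le m$ and $|v_n|\ge h$;
\item $S_2$ contains those with $n\le m$, $|v_n|<h$ and $g_n^*\ne0$;
\item $T$ contains the rest.
\end{itemize}
For each $n\in S=S_1\cup S_2$ we single out one mutation of coordinate $n$, with the sign of $v_n$ and a scale $j_n$. It will move $x_n$ towards $x_n^*$ without passing it, so \eqref{reg} applies. Let $G_n$ be the resulting change of $J$.

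\emph{The gains.} For $n\in S_1$, choose $j_n$ with $\eta|v_n|/2<2^{-j_n}c_n\le\eta|v_n|$. Here $j_n\ge0$ because $|v_n|\le c_n$. By \eqref{reg},
\[
G_n\ge\frac\eta2g_nv_n-\frac L2\eta^2v_n^2=\frac\eta2\Big(g_nv_n-\frac\lambda4v_n^2\Big).
\]
For $n\in S_2$, take $j_n=0$. Since $x_n^*$ is an endpoint, this mutation moves $x_n$ exactly to $x_n^*$. Therefore
\[
G_n\ge g_nv_n-\frac L2h^2\ge\frac\eta2g_nv_n-\frac L2h^2.
\]
An index in $T$ either exceeds $m$, or has $|v_n|<h$ and $g_n^*=0$. Hence $\sum_Tv_n^2\le mh^2+t(m)^2\le2\tau(m)^2$. As $\|g-g^*\|\le L\|v\|$,
\[
\sum_Tg_nv_n\le b(m)+\sqrt2L\|v\|\tau(m)\le b(m)+\frac\lambda4\|v\|^2+\frac{2L^2}\lambda\tau(m)^2.
\]
Also $\sum_Sg_nv_n\ge\langle g,v\rangle-\sum_Tg_nv_n$, and $\langle g,v\rangle\ge\Err(x)+\frac\lambda2\|v\|^2$ by \eqref{reg}. When we combine these bounds, the terms in $\|v\|^2$ cancel:
\begin{equation}\label{gain}
\sum_SG_n\ge\frac\eta2\Big(\Err(x)-b(m)-\frac{2L^2}\lambda\tau(m)^2\Big)-\frac L2\tau(m)^2
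\ge\frac\eta2\Err(x)-C\tau(m)^p.
\end{equation}

\emph{The probabilities.} For $n\in S_1$, \eqref{doub} gives
\[
2^{j_n}\le\frac{2c_n}{\eta h}\le C(m/n)^{\nu+1/2}.
\]
Thus $(j_n+1)(j_n+2)\le C\sqrt{m/n}$ for all $n\in S$. Coordinate $n$ is chosen with probability $\sqrt{n/k}-\sqrt{(n-1)/k}\ge1/(2\sqrt{nk})$. So the mutation singled out for $n$ has probability at least
\[
\frac1{4\sqrt{nk}\,(j_n+1)(j_n+2)}\ge\frac c{\sqrt{mk}}.
\]
These events are disjoint for different $n$. The expectation in the lemma is therefore at least $c(mk)^{-1/2}\sum_S(G_n-\rho)_+$. Now use \eqref{gain} and $|S|\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) By \eqref{proj} and \eqref{dens}, $Q_{k+1}(x,B(y,\epsilon))\ge q_k(k+1)^{-1/2}\pi(\epsilon/2)$ for large $k$. This gives condition (i) of Lemma \ref{L2}. A point mutation has length at most $c_{\lceil kU^2\rceil}$, which tends to zero in probability. As $q_k\to0$, condition (ii) also holds.

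We prove (b) and (c) together, in three steps.

\emph{Step 1: a recursion for the record.} By \eqref{growth} the points of the compact set $Z^*$ are isolated, so $Z^*$ is finite. We may therefore use the same constants at all maximisers. By compactness there is $e_0>0$ such that $\Err(x)\le2e_0$ implies $\dist(x,Z^*)\le r_0$. Take any $K\ge2$ such that $\rho_i\le e_0$ for $i\ge K$, and put
\[
\Omega_K=\{\Delta_K\le e_0\},\qquad w_i=\E(\Delta_i\mathbf 1_{\Omega_K}).
\]
By (a), $P(\Omega_K)\to1$ as $K\to\infty$.

Let $k\ge K$ and $m\le k\le i<2k$. Given $\mathcal F_i$, Lemma \ref{L1} shows that $\Delta_i\le\Err(\bar z_i)\le\Delta_i+\rho_i$ with probability at least $3/4$. In that case
\[
\Delta_i-\Delta_{i+1}=\big(\Delta_i-\Err(z_{i+1})\big)_+\ge\big(J(z_{i+1})-J(\bar z_i)-\rho_i\big)_+,
\]
and on $\Omega_K$ Lemma \ref{L3} applies to $\bar z_i$. A point mutation is used with probability at least $1/2$, and the record error never increases. Hence, on $\Omega_K$,
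\[
\E(\Delta_i-\Delta_{i+1}\mid\mathcal F_i)\ge\frac{a_1}{\sqrt{mk}}(\Delta_i-F)_+,
\qquad F=C_0\Big(\tau(m)^p+m\max_{k\le l<2k}\rho_l\Big),
\]
where $a_1\in(0,1)$ does not depend on $m,k,i$. Taking expectations gives $w_{i+1}-F\le(1-a_1/\sqrt{mk})(w_i-F)$. After $k$ iterations,
\begin{equation}\label{rec}
w_{2k}\le e^{-a_1\sqrt{k/m}}\,w_k+F .
\end{equation}

\emph{Step 2: the choice of resolution.} In case (b), fix $\delta\in(0,1/2)$ with $e^{-a_1/\sqrt{2\delta}}\le\kappa^2/2$. Take $K\ge1/\delta$ and $m=\lceil\delta k\rceil\le2\delta k$. We have $\rho_l\le C\tau(l)^p/l$, so \eqref{doub} gives $F\le C\tau(k)^p$. Since $\tau(2k)^p\ge\kappa^2\tau(k)^p$, \eqref{rec} yields
\[
\frac{w_{2k}}{\tau(2k)^p}\le\frac12\,\frac{w_k}{\tau(k)^p}+C.
\]
This ratio is therefore bounded along $K,2K,4K,\dots$. As $w_k$ is non-increasing, \eqref{tau} shows that it is bounded for all $k\ge K$.

In case (c), take $m=\lceil(k/\log k)^{1/(ps+1)}\rceil$. Then $F\le C(k^{-1}\log k)^{ps/(ps+1)}$, and the first term in \eqref{rec} decays faster than any power of $k$. Monotonicity of $w_k$ covers the odd indices.

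Let $\chi_k$ be the rate claimed for $\Err(z_k)$ in (b) or (c). In both cases we have shown that $w_k\le C_K\chi_k$ for $k\ge K$. By Markov's inequality,
\[
P(\Delta_k>A\chi_k)\le1-P(\Omega_K)+C_K/A.
\]
Choosing first $K$ and then $A$ gives $\Delta_k=O_P(\chi_k)$.

\emph{Step 3: the current point.} In both cases $\rho_k=O(\chi_k)$, so $\Err(\bar z_k)=O_P(\chi_k)$ by Lemma \ref{L1}. With probability tending to one, $z_{k+1}$ is a point mutation of $\bar z_k$ in a coordinate $n=\lceil kU^2\rceil\ge2$, and both points lie in the same ball $B(z^*,r_0)$. Then
\begin{align*}
\Err(z_{k+1})&\le\Err(\bar z_k)+c_n|g_n^*|+Lc_n\|\bar z_k-z^*\|+\tfrac L2c_n^2\\
&\le C\big(\Err(\bar z_k)+\tau(n)^p\big).
\end{align*}
The first line follows from \eqref{reg}. The second uses $c_n|g_n^*|\le b(n-1)$, \eqref{growth}, \eqref{p} and \eqref{doub}. Finally, $\tau(n)\le\kappa^{-1}U^{-2\nu}\tau(k)$, so $\tau(n)^p=O_P(\chi_k)$. This proves the bounds on $\Err(z_k)$. The bounds on the distance follow from \eqref{growth}.
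\end{proof}

\subsection{Optimality among all algorithms}

By an \emph{algorithm} we now mean any rule which chooses $z_k\in\Pi$ as a measurable function of a random seed and of $J(z_1),\dots,J(z_{k-1})$. The points need not have finitely many non-zero coordinates. We extend the rule, if necessary, to all real sequences of observed values. For $\theta\in l_2$ put
\[
J_\theta(x)=2R^2+2\langle\theta,x\rangle-\|x\|^2.
\]
This functional is positive on $\Pi$ if $\|\theta\|\le R$. Its unique maximiser is the projection of $\theta$ on $\Pi$, and is non-degenerate with $\lambda=L=2$. If $\theta\in\Pi$, the maximiser is stationary and $\Err(x)=\|x-\theta\|^2$.

\begin{theorem}\label{T4}
Fix any algorithm.
\begin{enumerate}
\item[(a)] There is $\theta\in\Pi$ such that, for $J=J_\theta$, almost surely $\|z_k-z^*\|\ge t(8k)/120$ for all large $k$.
\item[(b)] Let $c_n\asymp n^{-s-1/2}$ and $1<p<2$. There is a positive $J_\theta$ with $b(k)=O(k^{-ps})$ for which, almost surely, $\Err(z_k)\ge ck^{-ps}$ for all large $k$.
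\end{enumerate}
Thus Theorem \ref{T3}(b) with $\tau=t$ and $p=2$ has the optimal order on every cube with $t(2k)\ge\kappa t(k)$. When $c_n\asymp n^{-s-1/2}$, its bound on the function error has the optimal order for every $p\in(1,2]$.
\end{theorem}

\begin{proof}
We draw $\theta$ at random, independently of the seed. By Fubini's theorem, an almost sure conclusion then holds for almost every fixed $\theta$. In both parts $\theta_n=\alpha_n\xi_n$, with deterministic $\alpha_n$ and independent $\xi_n$.

Let $I_N=\{N+1,\dots,2N\}$, and write $z_{i,n}$ for the coordinates of $z_i$. Fix the seed and all $\theta_n$ with $n\notin I_N$. Observing $J_\theta(z_i)$ is then equivalent to measuring the scalar product of $\xi=(\xi_n)_{n\in I_N}$ with the known vector $(\alpha_nz_{i,n})_{n\in I_N}$.

(a) Take $\alpha_n=c_n$, with $\xi_n$ uniform on $[-1/2,1/2]$. Let $N\ge2k$ be a power of two. The vector $\hat\xi=(z_{k,n}/c_n)_{n\in I_N}$ is determined by fewer than $N/2$ measurements.

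Suppose for the moment that $\xi$ is standard Gaussian instead. By Lemma \ref{A2} with $q=N/2$, it is conditionally standard Gaussian on an affine subspace of dimension $q$, with density at most $(2\pi)^{-q/2}$ there. By the volume bound \eqref{vol}, the event $\|\xi-\hat\xi\|^2\le N/6400$ has probability at most $(e/3200)^{N/4}$.

The uniform density on $[-1/2,1/2]^N$ is at most $(2\pi)^{N/2}e^{N/8}$ times the Gaussian density. For uniform $\xi$ we conclude that
\[
P\big(\|\xi-\hat\xi\|^2\le N/6400\big)\le\big(4\pi^2e^{3/2}/3200\big)^{N/4}\le2^{-N}.
\]
These bounds are summable over all pairs $(k,N)$ with $N\ge2k$. Hence, almost surely for all large $k$,
\[
\|z_k-\theta\|^2\ge\sum_N\frac{Nc_{2N}^2}{6400}\ge\frac1{12800}\sum_N\sum_{n\in I_{2N}}c_n^2\ge\frac{t(8k)^2}{12800},
\]
where $N$ runs over the powers of two with $N\ge2k$. This proves (a).

(b) Let $\xi_n$ be standard Gaussian, and take $\alpha_n=\alpha n^{-(p-1)s-1/2}$. Choose $\alpha>0$ with $\E\|\theta\|^2\le R^2/2$, so that $J_\theta$ is positive with probability at least $1/2$. Since $c_n\alpha_n\asymp n^{-ps-1}$, the strong law of large numbers gives, almost surely for all large $N$,
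\[
cN^{-ps}\le\sum_{n\in I_N}c_n|\theta_n|\le CN^{-ps},
\]
with deterministic constants. As $|g_n^*|\le2|\theta_n|$, summing over dyadic blocks gives $b(k)=O(k^{-ps})$.

Take $N=Hk$, where $H$ is a large fixed integer. Compare $z_k$ with the point obtained by replacing its coordinates in $I_N$ by $(c_n/2)\operatorname{sign}\theta_n$. This gives
\[
\Err(z_k)\ge\sum_{n\in I_N}c_n|\theta_n|-\frac14\sum_{n\in I_N}c_n^2-2\sum_{n\in I_N}\xi_n\alpha_nz_{k,n}.
\]
The second sum is $O(N^{-2s})=o(N^{-ps})$. The vector $(\alpha_nz_{k,n})_{n\in I_N}$ has norm at most $CN^{-ps-1/2}$ and is one of the first $k$ measurement vectors. By Lemma \ref{A2} with $q=k$, the third sum is at most $CN^{-ps-1/2}\sqrt{X_k}$, where $X_k$ is chi-squared with $k$ degrees of freedom.

The Chernoff bound gives $P(X_k>2k)\le(2/e)^{k/2}$. So, almost surely for all large $k$, the third sum is at most $CH^{-1/2}N^{-ps}$, with $C$ independent of $H$. For large enough $H$ we obtain $\Err(z_k)\ge c(Hk)^{-ps}$.
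\end{proof}

\section{Discussion}

The slow speed of basic SoFA has a simple cause. A Gaussian mutation has one width, which must serve both for leaving a local maximum and for refining a good point. Theorem \ref{T1} limits how quickly this width may shrink. For the basic schedule, the mutation density near the maximiser differs from the uniform density only by a factor $k^{o(1)}$. In infinite dimensions the measure of a ball decreases so quickly with its radius that this factor does not affect the closest distance, even in the leading constant.

Point mutations separate the two tasks. To reach accuracy $\tau(m)$, coordinate $n\le m$ needs only $O(1+\log(m/n))$ step sizes. The total number of useful pairs of coordinate and scale is therefore $O(m)$, which explains why no logarithm is lost. The preference for early coordinates removes the need to know the ratio $L/\lambda$: the resolution $m=\lceil\delta k\rceil$ is chosen only in the proof. In biological terms, most offspring differ from their parent in a single trait, while increasingly rare changes of all traits keep every fitness peak accessible.

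The results have limits. The rates are asymptotic, and their constants depend on $J$, in particular through the time needed to find the highest peak. The accelerated rates require non-degeneracy; without it Theorem \ref{T3} gives convergence only. If the edges decay faster than every power, Theorem \ref{T3}(b) with $\gamma_k=2^k$ gives every polynomial rate but does not identify the optimal one. We do not claim that the bound in Theorem \ref{T3}(c), or the distance bound for $p<2$, is sharp.

\section{Summary}

We have strengthened the convergence theorem of \cite{MKS} to an exact criterion on the mutation schedule, and shown that basic SoFA has logarithmic speed on cubes with polynomially decaying edges. Adding point mutations preserves convergence for all positive continuous functionals and gives polynomial speed at non-degenerate maxima. With stronger selection, the resulting order cannot be improved by any method based on function values.

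\section*{Appendix A. Auxiliary estimates}

Both lemmas are standard in nature, and we include proofs for completeness. Since $\Gamma(1+d/2)\ge(d/(2e))^{d/2}$, a Euclidean ball of radius $\epsilon$ in $\mathbb R^d$ has volume at most
\begin{equation}\label{vol}
(2\pi e\,\epsilon^2/d)^{d/2}.
\end{equation}

\begin{lemma}\label{A1}
For $y\in\Pi$, the function $\epsilon\mapsto-\log\mu(B(y,\epsilon))$ is convex on $(0,\infty)$. If $c_n\asymp n^{-s-1/2}$, it is of exact order $\epsilon^{-1/s}$ as $\epsilon\to0$, uniformly in $y$.
\end{lemma}

\begin{proof}
By the Brunn--Minkowski inequality, $\mu\{x:\sum_{n\le d}(x_n-y_n)^2\le\epsilon^2\}$ is log-concave in $\epsilon$. As $d\to\infty$ it decreases to $\mu(B(y,\epsilon))>0$. This proves convexity.

In \eqref{pi} we may take $d\asymp\epsilon^{-1/s}$, so that $h\asymp d^{-s-1/2}$. Then
\[
\pi(\epsilon)\ge c^d(d!/d^d)^{s+1/2}\ge e^{-Cd}.
\]
Conversely, projection on the first $d$ coordinates and \eqref{vol} give $\mu(B(y,\epsilon))\le(C\epsilon d^s)^d$ for every $d$. This is at most $e^{-d}$ for $d=\lfloor(Ce\epsilon)^{-1/s}\rfloor$.
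\end{proof}

\begin{lemma}\label{A2}
Let $\xi$ be standard Gaussian in $\mathbb R^N$. Suppose that at most $q\le N$ scalar products $\langle\xi,v_i\rangle$ are observed, each $v_i$ being a measurable function of the earlier observations. One can add measurements so that the span $V$ of all measurement vectors has dimension $q$. Then the projection $P_V\xi$ is determined by the data, and $\|P_V\xi\|^2$ is chi-squared with $q$ degrees of freedom. Conditionally on the data, $\xi-P_V\xi$ is standard Gaussian in $V^\perp$.
\end{lemma}

\begin{proof}
Discard each vector lying in the span of its predecessors, since its measurement is already known. Orthonormalise the others as they arrive, which does not change the information. Then add orthonormal vectors until there are $q$.

Suppose that, given the first $i$ observations, the component of $\xi$ orthogonal to the first $i$ vectors is standard Gaussian. The next vector is determined by these observations. By rotational invariance, the next observation is conditionally standard normal and independent of the remaining component, which is again standard Gaussian. Induction on $i$ proves the claims.
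\end{proof}

\end{document}
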